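\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\px}{\sigma_{\mathrm{x}}}
\newcommand{\pz}{\sigma_{\mathrm{z}}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\vnop}{\varoast}
\newcommand{\cnop}{\boxast}
\newcommand{\PH}{P_{\mathrm{H}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\KL}{\mathcal{D}}

\begin{document}

\title{Belief Propagation on Mixed-State Channels Can\\
Require Polynomially Many Qubits per Message}
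\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief propagation with quantum messages (BPQM) optimally decodes tree codes on the pure-state channel while passing one qubit along each edge.
In 2022, Brandsen, Mandal, and Pfister extended it to symmetric mixed-state channels, and asked how far from optimal their decoder can be and whether another extension is optimal.
In this work, we show that the number of qubits per message may have to grow polynomially with the block length.
We consider trees in which only the $n$ leaves are observed, and decoders that pass messages from the leaves to the root using arbitrary node operations and unlimited classical messages.
For each channel in an explicit open set of qubit channels, there are a constant $c>0$ and trees on which the Helstrom measurement finds the root bit with probability at least $1-n^{-c}$, while every such decoder with $n^{c}$ qubits per message succeeds with probability at most $\frac12+n^{-c}$.
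On other trees, $\Omega(n)$ qubits per message are needed to come within a certain inverse polynomial of the optimum.

Finally, both bounds also hold for trees that mix a fixed nontrivial binary symmetric channel with any fixed symmetric qubit channel whose outputs do not commute, even a pure-state channel.
\end{abstract}

\section{Introduction}

Belief propagation (BP) goes back to Gallager's work on low-density parity-check (LDPC) codes~\cite{Gallager} and Pearl's work on inference~\cite{Pearl}.
On a tree with binary variables it is exact, and each message is a single number no matter how large the subtree behind it is.

For a classical-quantum (CQ) channel, the best estimate of a code bit is given by the Helstrom measurement~\cite{Helstrom}, which acts on all of the outputs at once.
Renes introduced belief propagation with quantum messages (BPQM) to carry out this measurement for tree codes on the pure-state channel~\cite{Renes17}.
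Each of its messages is one qubit together with classical data.
Piveteau and Renes proved that BPQM is both bit and block optimal~\cite{PR22}, and it has since been extended to trellises~\cite{PR25} and to abelian groups~\cite{MP26}.
These results concern pure states and their heralded mixtures.

Brandsen, Mandal, and Pfister~\cite{BMP} treated general binary-input symmetric CQ (BSCQ) channels.
Their paired-measurement BPQM (PMBPQM) reduces the message to one qubit after every node.
They found it close to optimal on graphs with up to 13 qubits, and gave a three-qubit example in which local measurements lose about $0.003$ in success probability.
They asked for the worst-case gap between PMBPQM and the Helstrom measurement, and whether some extension of BPQM is optimal for all BSCQ channels.
A decoder that forwards every qubit to the root is optimal, so the second question is really about the size of the messages.

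Lower bounds are known for several related problems.
Jain, Koehler, Liu, and Mossel showed that bounded classical messages cannot reach the reconstruction threshold on trees~\cite{JKLM}.
Lossless compression of quantum states or observables is governed by an associated operator algebra~\cite{KI,BRW}.
Recently, Wolff \emph{et al.} used random quantum expanders to build states that lose a constant amount of mutual information under any substantial compression~\cite{Wolff}.
Song and Zong did the same for a binary ensemble, with any classical record counted in the compressed dimension~\cite{SZ}.
These works do not address states produced by a tree code over a fixed qubit channel.
Moreover, a loss of mutual information need not cause a decoding error, because a node can tailor its message to the rest of the tree.

In this work, we prove polynomial lower bounds on the number of qubits per message.
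Up to a unitary, every qubit BSCQ channel has the form~\cite{BMP}
\begin{equation}\label{eq:W}
W_{a,b}(z)=\tfrac12\big(\Id+b\,\pz+(-1)^z a\,\px\big),
\end{equation}
where $a=(1-p)\sin\theta$, $b=(1-p)\cos\theta$, and $p$ is the depolarizing probability.
We call the channel \emph{admissible} if
\begin{equation}\label{eq:adm}
a>0,\qquad b>0,\qquad a^2(1+b)<(1-b)^3 .
\end{equation}
This holds whenever $\frac12\le p<1$ and $0<\theta<\frac{\pi}{2}$.
It also holds for every $0<p<1$ when $\theta$ is slightly below $\frac{\pi}{2}$.

For each admissible channel, Theorem~\ref{thm:poly} gives trees with at most $n$ leaves on which the Helstrom error tends to $0$, while the error of every decoder with $n^{c}$ qubits per message tends to $\frac12$.
Thus, PMBPQM has the largest possible worst-case gap, and allowing messages of dimension $2^{n^c}$ does not reduce it.
Theorem~\ref{thm:linear} shows that inverse-polynomial accuracy can require $\Omega(n)$ qubits, which matches the trivial decoder up to a constant factor.
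Corollary~\ref{cor:mix} gives both bounds for trees that mix a binary symmetric channel (BSC) with any $W_{a,b}$ having $a,b>0$.
This includes the pure-state channel, although one qubit suffices for that channel alone and none is needed for the BSC alone.

The bounds apply to decoders in which all messages, classical and quantum, travel toward the root.
They are not bounds on running time.
The trees are designed for the purpose, their internal bits are not transmitted, and we have not tried to optimize $c$.

The main step is to build a tree whose output behaves like a binary search structure.
From one operator and its adjoint, we reach any of exponentially many qubits at depth $h$ while errors grow by only a constant factor per level.
A short message must therefore lose an inverse-polynomial amount of quantum Fisher information.
We measure this loss with the extremal monotone metrics~\cite{Petz,LR}, which were recently used for a different dimension bound in~\cite{Iyer}.
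We then dominate all short messages by a single channel, following the classical use of $\chi^2$ comparisons for the less-noisy order~\cite{MakurP,GRP}, and amplify the loss by polarization~\cite{Arikan,WG}.

\section{Notation}

All spaces are finite dimensional and logarithms are natural.
We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace, and Frobenius norms, $H$ for entropy, and $\KL$ for relative entropy.
An operator on one tensor factor is extended by the identity on the others.
The positive constants $c$ and $C$ may change from line to line.
They, and the constants in $O(\cdot)$, depend only on $(a,b)$.

\subsection{Channels, Trees, and Decoders}

\begin{defn}
We write a binary-input CQ channel as $V=(S,D)$, where $V(z)=S+(-1)^zD$.
It is a \emph{BSCQ channel} if $V(1)=UV(0)U$ for a unitary $U$ with $U^2=\Id$.
It is \emph{$\eta$-weak} if $-\eta S\le D\le\eta S$.
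\end{defn}

Let $\tau(V)=\|D\|_1$ be the trace distance between the outputs.
For a uniform input, the Helstrom success probability is $\PH(V)=\frac12+\frac12\tau(V)$, and the Holevo information $I(V)$ satisfies~\cite{Audenaert}
\begin{equation}\label{eq:Itau}
I(V)\le\tau(V)\ln2 .
\end{equation}
The bit-node and check-node operations of~\cite{Renes18,BMP} become
\begin{align*}
V\vnop V'&=(S\otimes S'+D\otimes D',\; D\otimes S'+S\otimes D'),\\
V\cnop V'&=(S\otimes S',\; D\otimes D'),
\end{align*}
and both preserve symmetry.

\begin{defn}
A \emph{tree over $W$} with $n$ leaves is an expression $\cT$ formed from $n$ copies of $W$ using $\vnop$ and $\cnop$.
We identify it with the resulting channel from the root bit to the leaf outputs.
\end{defn}

\begin{defn}
In a \emph{$k$-qubit decoder}, each node applies a quantum instrument to the messages from its children, or to the channel output if it is a leaf.
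It sends its parent at most $k$ qubits and a finite classical string of any length.
The root outputs a guess.
The instruments may differ between nodes and may depend on the whole tree.
We let $P_k(\cT)$ be the supremum of the success probability for a uniform root bit.
\end{defn}

PMBPQM is a $1$-qubit decoder, and $P_n(\cT)=\PH(\cT)$ for a tree with $n$ qubit leaves.
The operations inside a subtree compose to a single instrument, and revealing its Kraus index can only help the decoder.
Hence, we may assume that the message leaving a subtree is produced by a \emph{$k$-qubit compression}
\[
\Lambda(\rho)=\sum_jK_j\rho K_j^\dag\otimes|j\rangle\langle j| .
\]
Here, the operators $M_j=K_j^\dag K_j$ have rank at most $2^k$ and sum to $\Id$.
We write $\Lambda V$ for $V$ followed by $\Lambda$.

\subsection{Quantum Fisher Informations}

Let $S$ be a state with eigenvalues $\mu_i$, and let $D$ be Hermitian and supported on the support of $S$.
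For $0<s<1$, define
\begin{align}
J_s(S,D)&=\max_x\Big\{2\re\Tr(x^\dag D)-s\|S^{1/2}x\|_2^2\nonumber\\
&\hspace{26mm}-(1-s)\|xS^{1/2}\|_2^2\Big\}\label{eq:var}\\
&=\sum_{i,l}\frac{|D_{il}|^2}{s\mu_i+(1-s)\mu_l},\label{eq:sum}
\end{align}
where entries are taken in an eigenbasis of $S$ on its support.
The maximizer $x_s$ solves
\begin{equation}\label{eq:xs}
sSx_s+(1-s)x_sS=D .
\end{equation}
We also set $g(S,D)=\int_0^1J_s(S,D)\,ds$.
No quantum channel increases $J_s$~\cite{Petz,LR}.
By~\eqref{eq:sum}, $J_s$ is convex in $s$ and equals $J_{1-s}$.
Thus, if $-\eta S\le D\le \eta S$, then
\begin{equation}\label{eq:range}
J_{1/2}\le J_s\le\Tr(DS^{-1}D)\le\eta^2 .
\end{equation}

Given a compression and a state $\sigma>0$, we define the \emph{defect} of an operator $x$ by
\[
\partial_\sigma(x)=\sum_j\big\|\sigma^{1/2}[M_j,x]\sigma^{1/2}\big\|_1 .
\]

\begin{lem}\label{lem:loss}
Let $V=(S,D)$ with $S>0$, and let $L_s=J_s(V)-J_s(\Lambda V)$. Then,
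\[
\partial_S(x_s)\le\sqrt{L_s/(s(1-s))} .
\]
Also, $\partial_S(x)\le\|xS^{1/2}\|_2+\|S^{1/2}x\|_2$ for every $x$.
\end{lem}

\begin{IEEEproof}
For any operators $y_j$, we have
\[
[M_j,x]=K_j^\dag(K_jx-y_jK_j)-(xK_j^\dag-K_j^\dag y_j)K_j .
\]
Since $\sum_j\|K_jS^{1/2}\|_2^2=1$, the Cauchy--Schwarz inequality gives $\partial_S(x)\le\epsilon_1+\epsilon_2$, where
\begin{align*}
\epsilon_1^2&=\textstyle\sum_j\|(K_jx-y_jK_j)S^{1/2}\|_2^2,\\
\epsilon_2^2&=\textstyle\sum_j\|S^{1/2}(xK_j^\dag-K_j^\dag y_j)\|_2^2 .
\end{align*}
Taking $y_j=0$ proves the second claim.

Now take $x=x_s$ and expand $(1-s)\epsilon_1^2+s\epsilon_2^2$.
The terms without $y_j$ sum to $J_s(V)$.
By~\eqref{eq:xs}, the cross terms sum to $-2\re\sum_j\Tr(y_j^\dag K_jDK_j^\dag)$.
The total is therefore $J_s(V)$ minus the objective~\eqref{eq:var} for $\Lambda V$ at $\bigoplus_jy_j$.
For the optimal $y_j$, this equals $L_s$, and another use of Cauchy--Schwarz completes the proof.
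\end{IEEEproof}

\section{A Tree with an Incompressible Message}

Until Corollary~\ref{cor:mix}, we fix an admissible channel $W=W_{a,b}=(S_0,D_0)$ and set
\[
\lambda=\frac{a}{\sqrt{1-b^2}},\qquad r=\sqrt{\frac{1+b}{1-b}},\qquad \nu=\lambda r^2 .
\]
Condition~\eqref{eq:adm} gives $r>1$ and $0<\lambda<\nu<1$.
In particular, $p>0$, every tree over $W$ has $S>0$, and
\begin{equation}\label{eq:full}
p\,\Id/2\le W(z)\le\Id .
\end{equation}

\subsection{Operator-Valued Belief Propagation}

For a channel with $S>0$, define $T(V)=DS^{-1}$.
For commuting operators, write $x\star y=(x+y)(\Id+xy)^{-1}$.
Substituting $D=TS$ into the combining rules gives
\begin{align*}
T(V\cnop V')&=T(V)\,T(V'),\\
T(V\vnop V')&=T(V)\star T(V').
\end{align*}
These are the classical BP updates in the $\tanh$ domain.
However, the operators need not be normal.
At a leaf,
\[
T(W)=\lambda R,\qquad R=\begin{pmatrix}0&r\\1/r&0\end{pmatrix},\qquad R^2=\Id .
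\]
Let $E_m$ be the check-node combination of $m$ copies of $W$.
We call its leaves a \emph{string}.
Since $S_0^{-1/2}D_0S_0^{-1/2}=\lambda\px$, the channel $E_m$ is $\lambda^m$-weak.

\begin{defn}
Let $m_1<m_2$ be odd integers, to be chosen in Lemma~\ref{lem:norms}.
Let $G_0$ be the channel with no output, and let
\begin{align*}
G_h={}&\big(E_{m_1}\cnop(E_2\vnop G_{h-1})\big)\\
&\vnop\big(E_{m_2}\cnop(E_2\vnop G_{h-1})\big).
\end{align*}
\end{defn}

The tree $G_h$ has $(2^h-1)(m_1+m_2+4)$ leaves.
In the rest of this section, $h\ge1$, $G_h=(S,D)$, and $T=T(G_h)$.

We index the recursion by the vertices of a complete binary tree of depth $h$.
Each non-root vertex $u$ owns two strings.
Its \emph{handle} has length $m_u$, which is $m_1$ for a left child and $m_2$ for a right child, and its \emph{marker} has length $2$.
Let $R_u$ and $R_u'$ be the tensor powers of $R$ on these two strings, and let $Y_u=R_uR_u'$.
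Set $t_u=0$ at depth $h$.
For every non-root $u$, and every $v$ with left child $u$ and right child $u'$, set
\begin{equation}\label{eq:rec}
A_u=\lambda^{m_u}R_u\big((\lambda^2R_u')\star t_u\big),\qquad t_v=A_u\star A_{u'} .
\end{equation}
Then $T=t_{\mathrm{root}}$, all of these operators commute, and $t_v$ acts only on the strings of proper descendants of $v$.

\subsection{Descending the Tree}

For a state $\sigma>0$, define the submultiplicative norm
\[
\|x\|_\sigma=\max\big\{\|\sigma^{1/2}x\sigma^{-1/2}\|,\ \|\sigma^{-1/2}x\sigma^{1/2}\|\big\}.
\]
This norm and the seminorm $\partial_\sigma$ are invariant under adjoints, and $\partial_\sigma(\Id)=0$.
The product rule for commutators gives
\begin{equation}\label{eq:leib}
\begin{aligned}
\partial_\sigma(xy)&\le\partial_\sigma(x)\|y\|_\sigma+\|x\|_\sigma\partial_\sigma(y),\\
\partial_\sigma(x^{-1})&\le\|x^{-1}\|_\sigma^2\,\partial_\sigma(x).
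\end{aligned}
\end{equation}
A \emph{flattening} of $S$ is a state obtained by replacing the qubits of some set of handles, possibly empty, with maximally mixed qubits.

\begin{lem}\label{lem:norms}
One can choose $m_1$ and $m_2$, depending only on $(a,b)$, so that the following hold for every $h$ and every flattening $\sigma$.
\begin{enumerate}
\item If $x$ acts on one string, then $\|x\|_\sigma\le C\|x\|$.
\item All $\|t_v\|_\sigma$ and $\|A_u\|_\sigma$ are at most $1/10$.
\item If $u$ is a child of $v$, then $A_u$ has the form $\lambda^{m_u+2}Y_u(\Id+e)$, where $\|e\|_\sigma\le1/5$ and $e$ commutes with $Y_u$. If $u$ is the left child, then $t_v$ also has this form.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Consider a string of length $m$ that is not flattened.
Given its parity and all other code bits, its output is $E_m(0)$ or $E_m(1)$.
Hence $(1-\lambda)\sigma'\le\sigma\le(1+\lambda)\sigma'$, where $\sigma'$ is the product of $S_0^{\otimes m}$ and the marginal of $\sigma$ on the other qubits.
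It follows that $\|x\|_\sigma\le K\|x\|_{\sigma'}$ with $K=\sqrt{(1+\lambda)/(1-\lambda)}$.
For $x$ on this string, $\|x\|_{\sigma'}\le r^m\|x\|$.
Direct calculation gives $\|R\|_{S_0}=r^2$, so
\begin{equation}\label{eq:string}
\|\lambda^mR^{\otimes m}\|_\sigma\le K\nu^m .
\end{equation}
On a flattened string, $\|x\|_\sigma=\|x\|$ and~\eqref{eq:string} still holds.
This proves the first claim for any fixed $m_1,m_2$.

Next, we have
\[
(\lambda^2R_u')\star t_u=\lambda^2R_u'\,(\Id+\lambda^{-2}R_u't_u)(\Id+\lambda^2R_u't_u)^{-1}.
\]
Since $\|R_u'\|_\sigma\le Kr^4$, there is an $\epsilon\in(0,1/10]$, independent of $m_1$ and $m_2$, such that $\|t_u\|_\sigma\le\epsilon$ implies
\[
A_u=\lambda^{m_u+2}Y_u(\Id+e),\qquad\|e\|_\sigma\le1/20 .
\]
In that case, $Y_u^2=\Id$ and~\eqref{eq:string} give
\[
\|A_u\|_\sigma\le2K^2\nu^{m_u},\qquad\|A_u^{-1}\|_\sigma\le2K^2(r^2/\lambda)^{m_u+2}.
\]
Choose $m_1$ so that $2K^2\nu^{m_1}\le\epsilon/3$.
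Then choose $m_2>m_1$ so that $4K^4(r^2/\lambda)^{m_1+2}\nu^{m_2}\le1/20$.

Suppose that both children $u,u'$ of $v$ satisfy $\|t_u\|_\sigma,\|t_{u'}\|_\sigma\le\epsilon$.
Then $\|t_v\|_\sigma\le(2\epsilon/3)/(1-\epsilon^2/9)\le\epsilon$, so this bound holds everywhere by induction.
Finally,
\[
t_v=A_u(\Id+A_u^{-1}A_{u'})(\Id+A_uA_{u'})^{-1},
\]
and $1.05^2/(1-1/900)<1.2$ gives the last claim.
\end{IEEEproof}

For a vertex $v$ of depth $h-1$, let its \emph{block} be the four strings of its children.
Let $X_v$ be the product of $\px$ over the block, and let $Z_v$ be the product of $\pz$ over the two strings of the left child.
These operators anticommute because $m_1+2$ is odd.

\begin{lem}\label{lem:descend}
For every compression and every vertex $v$ of depth $h-1$,
\[
\partial_S(X_v)\le C^h\partial_S(T),\qquad \partial_S(Z_v)\le C^h\partial_S(T).
\]
\end{lem}

\begin{IEEEproof}
Fix the path from the root to the given vertex, and let $\sigma$ be the flattening of all handles on this path.
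By~\eqref{eq:full}, $p^{m_2h}\sigma\le S\le2^{m_2h}\sigma$.
Thus, $\partial_\sigma$ and $\partial_S$ agree within a factor $C^h$, and it suffices to work with $\partial_\sigma$.

For any vertex $v$, let $P_v$ be the product of $\px$ over the handles of $v$ and its ancestors, with $P_{\mathrm{root}}=\Id$.
This involution commutes with all operators on the strings of proper descendants of $v$.
If $v$ is on the path, then $P_v$ also commutes with $\sigma$, so $\|P_v\|_\sigma=1$.

Fix $v$ on the path, with left child $u$ and right child $u'$, and put $x=P_vt_v$.
Call an operator $y$ \emph{controlled} if $\|y\|_\sigma\le C$ and $\partial_\sigma(y)\le C\partial_\sigma(x)$.
By~\eqref{eq:leib}, this property survives a bounded number of linear combinations, products, adjoints, and inversions for which the inverse has bounded norm.
It also survives substitution into a fixed power series with radius of convergence at least $1$, provided that the argument has $\|\cdot\|_\sigma\le1/2$.

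\emph{Step 1: the leading term.}
By Lemma~\ref{lem:norms}, $x=\lambda^{m_u+2}P_vY_u(\Id+e)$, where the three operator factors commute.
Hence
\[
e'=\lambda^{-2m_u-4}x^2-\Id=2e+e^2
\]
is controlled and has $\|e'\|_\sigma<1/2$.
The binomial series shows that $(\Id+e)^{-1}=(\Id+e')^{-1/2}$ is controlled, and therefore so is $P_vY_u$.

\emph{Step 2: a local parity.}
The operator
\[
\Theta_u=(P_vY_u)^\dag P_vY_u=\operatorname{diag}(r^{-2},r^2)^{\otimes(m_u+2)}
\]
is controlled.
Since $r>1$, its eigenvalue determines the Hamming weight on the strings of $u$.
Let $\Omega_u$ be the product of $\pz$ over these strings.
Then $\Omega_u$ and $\Theta_u^{\pm1/4}$ are fixed polynomials in $\Theta_u$, so they are controlled.

\emph{Step 3: separating the children.}
The handle has odd length and the marker has even length.
Thus, $\Omega_u$ anticommutes with $A_u$ and commutes with $A_{u'}$ and $P_v$.
The operator
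\[
y=\artanh x=P_v(\artanh A_u+\artanh A_{u'})
\]
is controlled, and
\begin{align*}
P_vA_u&=\tanh\tfrac12(y-\Omega_uy\Omega_u),\\
P_vA_{u'}&=\tanh\tfrac12(y+\Omega_uy\Omega_u).
\end{align*}
Both arguments of $\tanh$ have norm at most $\artanh(1/10)$, so $P_vA_u$ and $P_vA_{u'}$ are controlled.
Repeating Steps 1 and 2 with $P_vA_{u'}$ in place of $x$ shows that $P_vY_{u'}$ and $\Theta_{u'}^{\pm1/4}$ are controlled.

\emph{Step 4: moving down.}
Let $w$ be either child, and let $X'$ be $\px\otimes\px$ on its marker.
Conjugation by $\Theta_w^{1/4}$ changes each $R$ on the strings of $w$ into $\px$, and fixes $P_v$ and $t_w$.
Applying it to $P_vY_w$ and $\lambda^{-m_w}P_vA_w$ gives the controlled operators
\[
\Xi_w=P_wX',\qquad \Phi_w=P_w\big((\lambda^2X')\star t_w\big).
\]
Solving for $t_w$, we obtain
\[
P_wt_w=(\Phi_w-\lambda^2\Xi_w)(\Id-\lambda^2\Xi_w\Phi_w)^{-1}.
\]
The inverse equals $(\Id+\lambda^2X't_w)/(1-\lambda^4)$, which has bounded norm.
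Hence $P_wt_w$ is controlled.

All constants above are independent of $v$ and $h$.
Induction along the path gives $\partial_\sigma(P_vt_v)\le C^h\partial_\sigma(T)$.
At the last vertex, $Z_v=\Omega_u$ and $X_v=\Xi_u\Xi_{u'}$ are controlled.
\end{IEEEproof}

\subsection{Counting Qubits}

\begin{lem}\label{lem:count}
Let $\gamma=p^{m_1+m_2+4}$.
Every $k$-qubit compression of $G_h$ satisfies
\[
k\ge\sum_v\Big(\gamma-\tfrac12\partial_S(X_v)-\tfrac12\partial_S(Z_v)\Big),
\]
where the sum is over the $2^{h-1}$ vertices of depth $h-1$.
\end{lem}

\begin{IEEEproof}
The blocks are disjoint.
Each one factors into a qubit, on which $X_v$ and $Z_v$ act as $\px$ and $\pz$, and a remainder.
Each leaf is independently depolarized with probability $p$, so a block is entirely depolarized with probability $\gamma$.
Condition on the codeword and on the set of depolarized leaves.
Then decompose everything except the distinguished qubits of the entirely depolarized blocks into pure states.
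This gives
\[
S=\sum_\xi\pi_\xi\,2^{-|\mathcal{A}_\xi|}\,\Gamma_\xi\Gamma_\xi^\dag .
\]
Here $\pi$ is a probability distribution, and the set $\mathcal{A}_\xi$ contains each $v$ with probability $\gamma$.
The isometry $\Gamma_\xi$ is defined on qubits indexed by $\mathcal{A}_\xi$, and it intertwines $\px^{(v)},\pz^{(v)}$ with $X_v,Z_v$.

Draw $(\xi,j)$ with probability $\pi_\xi2^{-|\mathcal{A}_\xi|}\Tr(\Gamma_\xi^\dag M_j\Gamma_\xi)$, and let $\rho$ be $\Gamma_\xi^\dag M_j\Gamma_\xi$ normalized to unit trace.
Its rank is at most $2^k$.
Whenever $S=\sum_\xi B_\xi B_\xi^\dag$, the block row $(B_\xi)_\xi$ is $S^{1/2}$ times a coisometry.
Keeping only diagonal blocks then gives $\sum_\xi\|B_\xi^\dag xB_\xi\|_1\le\|S^{1/2}xS^{1/2}\|_1$ for all $x$.
With $x=[M_j,X_v]$, summing over $j$ yields
\begin{equation}\label{eq:avg}
\mathbb{E}\Big[\mathbf{1}\{v\in\mathcal{A}_\xi\}\,\big\|[\rho,\px^{(v)}]\big\|_1\Big]\le\partial_S(X_v),
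\end{equation}
and likewise for $\pz^{(v)}$ and $Z_v$.

Dephasing qubit $v$ of $\rho$ by $\px$ and then by $\pz$ makes it maximally mixed and independent of the rest.
This raises the entropy by $\ln2-H(v|\mathrm{rest})_\rho$.
The two dephasing maps commute and contract the trace norm, so applying~\eqref{eq:Itau} to each gives
\[
\frac{H(v|\mathrm{rest})_\rho}{\ln2}\ge1-\tfrac12\big\|[\rho,\px^{(v)}]\big\|_1-\tfrac12\big\|[\rho,\pz^{(v)}]\big\|_1 .
\]
By the chain rule and strong subadditivity,
\[
k\ln2\ge H(\rho)\ge\sum_{v\in\mathcal{A}_\xi}H(v|\mathrm{rest})_\rho .
\]
Taking expectations and using~\eqref{eq:avg} proves the lemma.
\end{IEEEproof}

We call a compression of $G_h$ \emph{short} if $k\le\gamma2^{h-2}$.

\begin{lem}\label{lem:small}
There is a $\delta\in[e^{-Ch},\frac12]$ such that every short compression satisfies
\[
J_s(G_h)-J_s(\Lambda G_h)\ge\delta s\qquad\text{for }0<s\le\delta .
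\]
\end{lem}

\begin{IEEEproof}
Lemmas~\ref{lem:descend} and~\ref{lem:count} give $\partial_S(T)\ge\alpha$, where $\alpha=\gamma C^{-h}/2$ with $C\ge1$.
It remains to compare $T$ with $x_s$ for $s\le\frac12$.
In an eigenbasis of $S$, put $q_{il}=\mu_i/\mu_l$.
Then $(x_s)_{il}=T_{il}/(1-s+sq_{il})$, and so
\begin{align*}
|(T-x_s)_{il}|^2&=\Big(\frac{s(q_{il}-1)}{1+s(q_{il}-1)}\Big)^2|T_{il}|^2\\
&\le2s\,(q_{il}+q_{il}^{-1})\,|T_{il}|^2 .
\end{align*}
The numbers $q_{il}^{\pm1/2}T_{il}$ are the entries of $S^{\pm1/2}TS^{\mp1/2}$.
Also, $\sum_{i,l}(\mu_i+\mu_l)|x_{il}|^2\le2\|x\|^2$ for every $x$.
The second part of Lemma~\ref{lem:loss} therefore gives $\partial_S(T-x_s)\le4\sqrt{s}\,\|T\|_S\le\sqrt{s}$.
The first part now gives $\alpha\le\sqrt{2L_s/s}+\sqrt{s}$, and we take $\delta=\alpha^2/8$.
\end{IEEEproof}

\section{Results for a Single Copy}

Lemma~\ref{lem:small} only applies to small $s$.
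A check node with a long string spreads the loss to other values of $s$ and also makes the channel weak.
For even $m$ and a compression $\Lambda$, define
\begin{gather*}
B=G_h\cnop E_m,\qquad\tilde B=(\Lambda G_h)\cnop E_m,\\
\eta=\lambda^m,\qquad\beta=\big(a^2/\sqrt{1-b^2}\big)^m\le\eta^2 .
\end{gather*}
Both $B$ and $\tilde B$ are $\eta$-weak.
We write $\logit s=\ln\frac{s}{1-s}$.

\begin{lem}\label{lem:spread}
There is a constant $C_1\ge1$ such that the following hold for all even $m\ge C_1h$.
For all $s$,
\begin{equation}\label{eq:size}
J_s(\tilde B)\le J_s(B)\le\frac{\beta}{2\sqrt{s(1-s)}},\quad J_{1/2}(B)\ge\frac{c\beta}{m}.
\end{equation}
If $\Lambda$ is short and $|\logit s|\le h$, then
\begin{equation}\label{eq:gap}
J_s(\tilde B)\le(1-\kappa)J_s(B),\qquad\kappa=\frac{e^{-C_1h}}{m+1}.
\end{equation}
\end{lem}

\begin{IEEEproof}
For $w\in\{0,1\}^m$, let $p_w$ be the corresponding diagonal entry of $S_0^{\otimes m}$, and let $\bar w$ be the complement of $w$.
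The nonzero entries of $D_0^{\otimes m}$ are in positions $(w,\bar w)$ and equal $(a/2)^m$.
By~\eqref{eq:sum}, every channel $V$ satisfies
\[
J_s(V\cnop E_m)=\sum_w\frac{(a/2)^{2m}}{sp_w+(1-s)p_{\bar w}}\,J_{s_w}(V),
\]
where $s_w=sp_w/(sp_w+(1-s)p_{\bar w})$.
Set $\hat J_s=\sqrt{s(1-s)}\,J_s$ and $\omega=2\ln r$.
Since $p_wp_{\bar w}=((1-b^2)/4)^m$, this reads
\begin{equation}\label{eq:walk}
\begin{gathered}
\hat J_s(V\cnop E_m)=\beta\,\mathbb{E}\big[\hat J_{s_w}(V)\big],\\
\logit s_w=\logit s+\omega(m-2|w|),
\end{gathered}
\end{equation}
where $w$ is uniform.
For even $i$ with $|i|\le m$, the event $m-2|w|=i$ has probability at least $2^{-|i|}/(m+1)$.
To see this, fix the first $|i|$ bits and require the others to be balanced.

The upper bounds in~\eqref{eq:size} follow from monotonicity and $\hat J_s\le\frac12$.
The lower bound follows from the case $i=0$.
Indeed, discarding qubits turns $G_h$ into $E_{m_1+2}$, so $J_{1/2}(G_h)\ge c$.

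Now let $|\logit s|\le h$, and take $\delta$ from Lemma~\ref{lem:small}.
There is an even $i$ with $|i|=O(h)$ such that $\logit s+\omega i$ lies in $(\ln\delta-2\omega,\ln\delta]$.
For large $C_1$, we have $|i|\le m$.
When $m-2|w|=i$, we have $c\delta\le s_w\le\delta$, and Lemma~\ref{lem:small} gives $\hat J_{s_w}(G_h)-\hat J_{s_w}(\Lambda G_h)\ge e^{-O(h)}$.
This difference is nonnegative for all other $w$.
For large $C_1$, \eqref{eq:walk} thus gives $\hat J_s(B)-\hat J_s(\tilde B)\ge\kappa\beta\ge\kappa\hat J_s(B)$.
\end{IEEEproof}

From now on, let $\Delta=e^{-(C_1+1)h}$, and let $m$ be the least even integer such that
\begin{equation}\label{eq:param}
m\ge C_1h\qquad\text{and}\qquad\eta=\lambda^m\le\Delta^{40}.
\end{equation}
Thus $h\le m=O(h)$ and $\beta\ge e^{-O(h)}$.
We assume that $h$ is sufficiently large.

\begin{thm}\label{thm:linear}
For every admissible $W$, there are $c,C>0$ with the following property.
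For all large $n$, some tree $\cT$ over $W$ with at most $n$ leaves satisfies
\[
P_k(\cT)\le\PH(\cT)-n^{-C}\qquad\text{for all }k\le cn .
\]
\end{thm}

\begin{IEEEproof}
We first show that every $\eta$-weak channel $V=(S,D)$ with $\eta\le a/2$ satisfies
\begin{equation}\label{eq:probe}
\PH(W\vnop V)=\frac{1+a}{2}+\frac{b^2}{4a}J_{1/2}(V)\big(1+O(\eta)\big).
\end{equation}
In the $\px$ eigenbasis of the first qubit, the difference between the two outputs of $W\vnop V$ is
\[
\Psi=\begin{pmatrix}aS+D&bD\\bD&-aS+D\end{pmatrix}.
\]
We have $\PH=\frac12+\frac14\|\Psi\|_1$, and $\|\Psi\|_1$ is the maximum of $\Tr(\Psi F)$ over Hermitian contractions $F=\big(\begin{smallmatrix}F_1&y\\y^\dag&F_2\end{smallmatrix}\big)$.

From $F^2\le\Id$, we get $F_1\le(\Id+F_1^2)/2\le\Id-yy^\dag/2$, and similarly $-F_2\le\Id-y^\dag y/2$.
Since $aS\pm D\ge(a-\eta)S$, formula~\eqref{eq:var} gives
\[
\|\Psi\|_1\le2a+b^2J_{1/2}(V)/(a-\eta).
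\]
For the reverse bound, work on the support of $S$.
The operator $x_{1/2}$ is Hermitian, and evaluating~\eqref{eq:xs} on its eigenvectors shows that $\|x_{1/2}\|\le\eta$.
Take $y=(b/a)x_{1/2}$ and $F_1=-F_2=\sqrt{\Id-y^2}$.
Using $\sqrt{1-t}\ge1-t(1+t)/2$ and $\Tr(Sx_{1/2}^2)=\Tr(Dx_{1/2})=J_{1/2}(V)$, we find
\[
\|\Psi\|_1\ge2a+(b^2/a)J_{1/2}(V)\,(1-b^2\eta^2/a^2).
\]
This proves~\eqref{eq:probe}.

Let $\cT=W\vnop B$, which has at most $C2^h$ leaves.
If $k\le\gamma2^{h-2}$, then a $k$-qubit decoder succeeds with probability at most $\PH(W\vnop\tilde B)$ for some short $\Lambda$.
By~\eqref{eq:probe} and Lemma~\ref{lem:spread}, this is smaller than $\PH(\cT)$ by at least
\[
\frac{b^2}{4a}\big(\kappa-O(\eta)\big)J_{1/2}(B)\ge e^{-O(h)} .
\]
Given $n$, take the largest $h$ with $C2^h\le n$.
\end{IEEEproof}

\section{Message Passing versus the Helstrom Measurement}

Now we amplify the gap using many copies of $B$.
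The decoder may compress each copy differently, and it chooses the compressions after seeing the tree.
We deal with this by comparing all of them with one fixed channel.

\subsection{Comparison of Weak Channels}

For traceless $D$, Taylor's formula for the relative entropy gives $\KL(S+D\|S)=\int_0^1(1-t)\,g(S+tD,D)\,dt$.
If $-\eta S\le D\le\eta S$, then~\eqref{eq:var} implies
\begin{equation}\label{eq:taylor}
\frac{g(S,D)}{2(1+\eta)}\le\KL(S+D\|S)\le\frac{g(S,D)}{2(1-\eta)} .
\end{equation}
In particular, $I(V)\ge g(V)/4$ for every channel, and $I(V)\le g(V)$ for every $\frac12$-weak channel.

\begin{lem}\label{lem:weak}
Fix a joint state of classical bits $\sX,\sZ$ and a quantum system $\sC$.
There is a function $f\colon(0,1)\to[0,1]$ with the following property.
If $\sB$ is obtained by sending $\sZ$ through any $\eta'$-weak channel $V$ with $\eta'\le\frac12$, then
\[
\Big|I(\sX;\sB|\sC)-\frac12\int_0^1f(s)J_s(V)\,ds\Big|\le2\eta' g(V).
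\]
If $\sX=\sZ$ is uniform, then $\int_0^1f\ge1-4I(\sZ;\sC)$.
\end{lem}

\begin{IEEEproof}
Write $V=(S,D)$.
For $\sY\in\{\sC,\sX\sC\}$, let $S_\sY$ and $D_\sY$ be the sum and difference of the subnormalized states of $\sY$ on the events $\sZ=0$ and $\sZ=1$.
The state of $\sY\sB$ is $\rho_{\sY\sB}=S_\sY\otimes S+D_\sY\otimes D$, and
\[
I(\sX;\sB|\sC)=\KL(\rho_{\sX\sC\sB}\|S_{\sX\sC}\otimes S)-\KL(\rho_{\sC\sB}\|S_\sC\otimes S).
\]
For positive $x,x',y,y'$, we have
\begin{multline*}
\int_0^1\frac{ds}{sxy+(1-s)x'y'}\\
=\int_0^1\frac{ds}{(sx+(1-s)x')\,((1-s)y+sy')},
\end{multline*}
because both sides equal $\ln(xy/x'y')/(xy-x'y')$, extended by continuity.
Together with~\eqref{eq:sum} and~\eqref{eq:range}, this gives
\[
g(S_\sY\otimes S,D_\sY\otimes D)=\int_0^1J_s(S_\sY,D_\sY)J_s(V)\,ds\le g(V).
\]
Since $\pm D_\sY\otimes D\le\eta' S_\sY\otimes S$, we can apply~\eqref{eq:taylor} to both relative entropies.
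This proves the estimate with
\[
f(s)=J_s(S_{\sX\sC},D_{\sX\sC})-J_s(S_\sC,D_\sC),
\]
which lies in $[0,1]$ by monotonicity and~\eqref{eq:range}.
If $\sX=\sZ$ is uniform, then the first term is $1$ and the second has integral at most $4I(\sZ;\sC)$.
\end{IEEEproof}

Inequality~\eqref{eq:gap} says nothing when $s$ is very close to $0$ or $1$.
We cover these values with a qubit channel that carries little information.
Let $\zeta=\beta e^{-h/2}$, and let $Q=W_{a',b'}$ with
\[
\frac{1}{a'^2}=\frac{1}{2\eta^2}+\frac{1}{8\zeta},\qquad b'^2=\frac{a'^2}{8\zeta}.
\]
Then $a'^2/(1-b'^2)=2\eta^2<1$, so $Q$ is a valid $\sqrt2\eta$-weak channel.
Formula~\eqref{eq:sum} gives
\begin{equation}\label{eq:Q}
\frac{1}{J_s(Q)}=\frac{1}{2\eta^2}+\frac{s(1-s)}{2\zeta}.
\end{equation}
Let $B^*$ be the BSCQ channel that uses $B$ with probability $1-\kappa$, uses $Q$ with probability $\kappa$, and reveals which one it used.
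Let $N=\lfloor1/(16\beta)\rfloor$.
Let $V$ and $V^*$ be the bit-node combinations of $N$ copies of $B$ and of $B^*$, respectively.

\begin{lem}\label{lem:dom}
For large $h$, the following hold.
\begin{enumerate}
\item $g(B)$, $g(\tilde B)$, and $g(B^*)$ are at most $2\beta$.
\item $J_s(\tilde B)\le J_s(B^*)$ for every short $\Lambda$ and every $s$.
\item $I(V)-I(V^*)\ge\Delta$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
We have $J_s(B^*)=(1-\kappa)J_s(B)+\kappa J_s(Q)$.
By~\eqref{eq:Q}, $J_s(Q)\le\min\{1,2\zeta/(s(1-s))\}$, and so
\begin{equation}\label{eq:gQ}
g(Q)=O\big(\zeta\ln(1/\zeta)\big)=O\big(m\beta e^{-h/2}\big).
\end{equation}
Integrating~\eqref{eq:size} gives $g(\tilde B)\le g(B)\le\pi\beta/2$.
This proves the first claim.

For $|\logit s|\le h$, the second claim follows from~\eqref{eq:gap}.
Otherwise $s(1-s)\le e^{-h}$, and~\eqref{eq:range}, \eqref{eq:size}, and~\eqref{eq:Q} give
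\[
J_s(B)\le\min\Big\{\eta^2,\frac{\zeta}{s(1-s)}\Big\}\le J_s(Q).
\]
Hence $J_s(\tilde B)\le J_s(B)\le J_s(B^*)$.

For the third claim, replace the copies of $B$ in $V$ by $B^*$ one at a time.
At each step, let $\sX=\sZ$ be the input and let $\sC$ be the other $N-1$ outputs.
These are independent given $\sZ$, so $I(\sZ;\sC)\le2\beta N\le\frac18$.
Lemma~\ref{lem:weak} therefore applies with $\int f\ge\frac12$.
Using $J_s(B)\ge J_{1/2}(B)$, the step lowers the information by at least
\[
\frac{\kappa}{2}\Big(\frac12J_{1/2}(B)-g(Q)\Big)-O(\eta\beta)\ge\frac{c\kappa\beta}{m},
\]
where we used~\eqref{eq:size}, \eqref{eq:param}, and~\eqref{eq:gQ}.
The $N$ steps together lose at least $c\kappa/m$, which exceeds $\Delta$ for large $h$.
\end{IEEEproof}

\subsection{Amplification by Polarization}

For a sequence $\pi\in\{\vnop,\cnop\}^\ell$, let $V_\pi$ be obtained from a channel $V$ by combining the current channel with itself $\ell$ times, using the operations in $\pi$.
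The next lemma is proved in the Appendix by a standard potential-function method.

\begin{lem}\label{lem:polar}
Let $V,V^*$ be any BSCQ channels with $I(V)-I(V^*)\ge\Delta>0$.
Then there is a sequence $\pi$ of length $\ell$, with $2^\ell\le2(8/\Delta^2)^{17}$, such that
\[
\PH(V_\pi)\ge1-\Delta^2/4,\qquad I(V^*_\pi)\le\Delta^2/2 .
\]
\end{lem}

\begin{thm}\label{thm:poly}
For every admissible $W$, there is a $c>0$ with the following property.
For all large $n$, some tree $\cT$ over $W$ with at most $n$ leaves satisfies
\[
\PH(\cT)\ge1-n^{-c},\qquad P_k(\cT)\le\tfrac12+n^{-c}
\]
for all $k\le n^{c}$.
\end{thm}

\begin{IEEEproof}
Apply Lemma~\ref{lem:polar} to the channels of Lemma~\ref{lem:dom}, and let $\cT=V_\pi$.
This tree does not depend on the decoder, and $\PH(\cT)\ge1-\Delta$.
It contains $2^\ell N$ copies of $B$, so it has at most $e^{Ch}$ leaves.

Let $\sX$ be the root bit, and consider a $k$-qubit decoder with $k\le\gamma2^{h-2}$.
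It applies a short compression $\Lambda_i$ to the $i$th copy of $G_h$.
Its guess $\hat\sX$ is therefore obtained by processing the outputs of the channels $\tilde B_i=(\Lambda_iG_h)\cnop E_m$, which are independent given their inputs.

Replace the $\tilde B_i$ by $B^*$ one at a time.
At step $i$, let $\sZ$ be the input of the $i$th channel and let $\sC$ be the outputs of all the others.
The function $f$ of Lemma~\ref{lem:weak} is the same before and after the replacement.
By the chain rule and the first two parts of Lemma~\ref{lem:dom}, the information about $\sX$ falls by at most $O(\eta\beta)$.
After the last step, the overall channel is $V_\pi^*$.
Since $N\beta\le1$, $2^\ell=O(\Delta^{-34})$, and $\eta\le\Delta^{40}$, we get
\[
I(\sX;\hat\sX)\le I(V^*_\pi)+O(2^\ell N\eta\beta)\le\Delta^2 .
\]
The inequalities of Fano and Pinsker now give $\Pr(\hat\sX=\sX)\le\frac12+\Delta$.

Given $n$, take the largest $h$ with $e^{Ch}\le n$.
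Then $\gamma2^{h-2}\ge n^c$ and $\Delta\le n^{-c}$ for a suitable $c>0$.
\end{IEEEproof}

\subsection{Mixing Classical and Quantum Observations}

Condition~\eqref{eq:adm} is not needed if some leaves are observed through a classical channel.

\begin{cor}\label{cor:mix}
Let $W_{a,b}$ be any channel of the form~\eqref{eq:W} with $a,b>0$, including a pure-state channel, and let $0<q<\frac12$.
Then Theorems~\ref{thm:linear} and~\ref{thm:poly} hold for trees in which each leaf uses either $W_{a,b}$ or the BSC with crossover probability $q$.
The constants depend on $(a,b,q)$.
\end{cor}

\begin{IEEEproof}
Since $b<1$, the channel $W'=W_{(1-2q)^ja,\,b}$ is admissible for some fixed $j$.
Combine $W_{a,b}$ with $j$ copies of the BSC at check nodes.
The $j$ classical outputs are uniform.
Given these outputs, applying $\pz$ to the qubit when their parity is odd leaves exactly the output of $W'$.
Thus, the combined channel and $W'$ can be converted into each other by operations on their outputs.
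Substituting the combined channel for every leaf of a tree over $W'$ multiplies the number of leaves by $j+1$, preserves $\PH$, and does not increase $P_k$.
\end{IEEEproof}

\section{Conclusions}

One qubit per message is enough for optimal decoding of trees over the pure-state channel.
For admissible mixed-state channels, a leaves-to-root decoder can need polynomially many qubits per message just to beat random guessing by a constant, even when the root bit is almost perfectly recoverable.
The same is true when pure-state observations are mixed with noisy classical ones.
Hence, no leaves-to-root extension of PMBPQM with $n^{o(1)}$ qubits per message is close to optimal on all trees.

We do not know whether condition~\eqref{eq:adm} can be replaced by $a,b>0$ and $a^2+b^2<1$ when all leaves use the same channel.
The best exponent in Theorem~\ref{thm:poly} is also open.
It would be interesting to know whether similar bounds hold for the computation trees of regular LDPC codes, or for decoders that also send messages away from the root.

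\appendices
\section{Polarization of BSCQ Channels}

For positive semidefinite operators, let $F(\rho,\rho')=\|\sqrt{\rho}\sqrt{\rho'}\|_1$.
For a BSCQ channel $V$, write $F=F(V)=F(V(0),V(1))$ and $\tau=\tau(V)$.
We use the inequalities $1-F\le\tau\le\sqrt{1-F^2}$ from~\cite{FvdG} and the following facts from~\cite{WG}:
\begin{gather*}
I(V\vnop V)+I(V\cnop V)=2I(V),\qquad I(V)\ge\ln\frac{2}{1+F},\\
F(V\vnop V)=F^2,\qquad F(V\cnop V)\le2F-F^2 .
\end{gather*}
We also need
\begin{equation}\label{eq:taurules}
\tau(V\cnop V)=\tau^2,\qquad\tau(V\vnop V)\le2\tau-\tau^2 .
\end{equation}
These are the duals of the fidelity relations in the sense of~\cite{Renes18}, and we verify them directly.

The equality follows from the check-node rule.
For the inequality, let $U$ be the symmetry of $V$, and put $\Gamma=\sqrt{V(0)}$ and $\Gamma_\pm=\frac12(\Id\pm U)\Gamma$.
Then
\[
\tau=2\|\Gamma_+\Gamma_-^\dag\|_1=2F(\Gamma_+^\dag\Gamma_+,\Gamma_-^\dag\Gamma_-).
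\]
Fidelity is attained by measuring in some orthonormal basis $\{e_j\}$~\cite{FC}, so $\tau=2\sum_j\|\Gamma_+e_j\|\|\Gamma_-e_j\|$.
The vectors $\Gamma e_j$ and $U\Gamma e_j$ therefore express $V$ as a mixture of pure-state channels whose trace distances have mean $\tau$.
The bit-node combination of pure-state channels with trace distances $t$ and $t'$ has trace distance
\[
\sqrt{1-(1-t^2)(1-t'^2)}\le t+t'-tt' .
\]
Convexity of the trace norm now gives~\eqref{eq:taurules}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:polar}]
We use the potential $\phi=\sqrt{F\tau}$, an analogue of the classical potential in~\cite{GX}.
The relations above and the Cauchy--Schwarz inequality give
\begin{align*}
\phi(V\vnop V)&+\phi(V\cnop V)\\
&\le\phi(V)\big(\sqrt{F(2-\tau)}+\sqrt{\tau(2-F)}\big)\\
&\le\phi(V)\sqrt{(F+\tau)(4-F-\tau)}\\
&\le1.92\,\phi(V),
\end{align*}
where the last step uses $F+\tau\le\sqrt2$.
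For uniform $\pi$ of length $\ell$, it follows that $\mathbb{E}[\phi(V_\pi)]\le0.96^\ell$ and $\mathbb{E}[I(V_\pi)]=I(V)$.
The same holds for $V^*$.

Take the least $\ell$ with $0.96^\ell\le\Delta^2/8$.
Since $0.96^{17}<\frac12$, we have $2^\ell\le2(8/\Delta^2)^{17}$.
By Markov's inequality, with probability at least $1-\Delta/2$, both $\phi(V_\pi)$ and $\phi(V_\pi^*)$ are at most $\Delta/2$.
On this event, each of the two channels has $\min\{F,\tau\}\le\Delta^2/2$, because $F+\tau\ge1$.

Suppose that no $\pi$ satisfies both $F(V_\pi)\le\Delta^2/2$ and $\tau(V_\pi^*)\le\Delta^2/2$.
Then, on the same event, $\tau(V_\pi)\le\Delta^2/2$ or $F(V^*_\pi)\le\Delta^2/2$.
In either case, $I(V_\pi)-I(V^*_\pi)\le\Delta^2/2$.
Averaging gives $\Delta\le\Delta^2/2+\Delta/2$, which is impossible because $0<\Delta\le\ln2$.
So some $\pi$ satisfies both conditions.
For this $\pi$, the lemma follows from $\PH\ge1-F/2$ and~\eqref{eq:Itau}.
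\end{IEEEproof}

\end{document}
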